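# GENERALIZED LIKELIHOOD RATIO TEST FOR SUPPORT HYPOTHESES IN NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $X_i\sim N(\theta_i,1)$, $i\le n$, are independent, with deterministic or random means. We study the generalized likelihood ratio test (GLRT) of the composite hypothesis that all means lie in a closed set $S$, against all normal location mixtures. When $S$ is a fixed compact interval and $n$ is large, we prove that the log-likelihood ratio exceeds $C(\sqrt{\log n}+t)$ with null probability at most $e^{-t}$, for all $t\ge0$. A matching lower bound holds at every null distribution. The critical value therefore has exact order $\sqrt{\log n}+\log(1/\alpha)$ at all levels $\alpha\le1/2$. The inequality of Jiang and Zhang (2016) gives $(\log n)^2$ at fixed levels. When $S$ has $k$ boundary points and may be unbounded, as for a half-line, we obtain the upper bound $k(\log n)^{4+\varepsilon}$ without any moment condition. We do not claim that this second rate is sharp.

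*Key words and phrases:* Composite hypothesis, generalized likelihood ratio test, generalized maximum likelihood estimator, large deviation, moment space, normal mixture.

## 1. Introduction

This paper concerns the null behavior of the generalized likelihood ratio test (GLRT) when the null hypothesis is itself nonparametric. We observe independent $X_i\sim N(\theta_i,1)$ and ask whether every $\theta_i$ belongs to a given set $S$. The choice $S=\{0\}$ is signal detection, $S=[-M,M]$ says that all effects are within a tolerance, and $S=(-\infty,0]$ says that no effect is positive. The statistic $\Lambda_n$ compares the generalized maximum likelihood estimator (GMLE) of Kiefer and Wolfowitz (1956) with the best fit under the null.

Jiang and Zhang (2016, Theorem 1) treated an arbitrary null class of mixing distributions. If the class has bounded support, their inequality gives $P\{\Lambda_n\ge Ck(\log n)^2\}\le n^{-k}$ for large $n$ and $k$. If it has a bounded weak $p$-th moment, the rate is $n^{1/(1+p)}$ up to logarithms. Their proof replaces the null fit by the true density, so it bounds a larger statistic, which we call $\Lambda_n^\circ$.

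The later work closest to ours concerns simple hypotheses or estimation. For $S=\{0\}$, Jiang and Zhang (2019) proved a lower bound of order $\sqrt{\log n}$. They also obtained the upper bound $\log n$ when the support range of the alternative grows no faster than $(\log n/\log9)^{1/2}$. With a bounded parameter space, Zhang and Volgushev (2025, 2026) showed that the ratio against the true density is tight if the true mixing distribution is finitely discrete, and diverges otherwise. Chen and Wu (2026) found the minimax squared Hellinger risk $\log n/(n\log\log n)$ under bounded support. Under sub-Gaussian tails the GMLE attains the minimax rate $(\log n)/n$; see Wang and Li (2026), who credit the univariate case to Hundrieser and Manole. Han, Martínez León, and Qian (2026) bounded the squared Hellinger error of the GMLE on a unit interval by $(\log n)^5/n$, without tail conditions.

We show that maximization under the null cancels most of $\Lambda_n^\circ$. For a fixed compact interval, $\Lambda_n^\circ$ can be of order $\log n/\log\log n$, but $\Lambda_n$ has exact order $\sqrt{\log n}$ at every null distribution. For a half-line, $\Lambda_n^\circ$ can be of order $n$, but $\Lambda_n$ is at most polylogarithmic. Thus no sharpening of a bound on $\Lambda_n^\circ$ could give either result. The special case $S=\{0\}$ closes the gap left by Jiang and Zhang (2019).

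Section 2 sets up the model. Section 3 states the results and the two main lemmas. Section 4 lists what remains open, and Section 5 contains the proofs.

## 2. The Generalized MLE

### 2.1. The model

Let $(X_i,\theta_i)$, $i\le n$, be independent pairs with $X_i|\theta_i\sim N(\theta_i,1)$. The laws of the $\theta_i$ may differ, may be degenerate, and may depend on $n$. Let $G_n$ be their average. For a finite measure $H$, put $f_H(x)=\int\varphi(x-u)\,dH(u)$, where $\varphi$ is the standard normal density. Then $f_n=f_{G_n}$ is the average density of the observations. We write $d_{\rm H}^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

### 2.2. The GMLE

It is convenient to leave the total mass free. Define
$$\ell(H)=\sum_{i=1}^n\log f_H(X_i)-nH(\mathbb R).$$
Normalizing $H$ to have mass one never decreases $\ell$. Hence the GMLE $\hat G_n$ maximizes $\ell$ over all finite measures. With $\hat f_n=f_{\hat G_n}$, it is discrete and satisfies
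$$\sum_{i=1}^n\frac{\varphi(X_i-u)}{\hat f_n(X_i)}\le n,\qquad u\in\mathbb R,\tag{2.1}$$
with equality at its atoms (Lindsay (1995)). It follows that $\hat f_n(X_i)\ge\varphi(0)/n$. Since $\varphi$ is strictly convex outside $[-1,1]$, every atom is within distance one of an observation.

## 3. Testing Support Hypotheses

For a nonempty closed set $S$, consider $H_0(S)\colon G_n(S)=1$. The GLRT statistic and its counterpart for known $G_n$ are
$$\Lambda_n(S)=\ell(\hat G_n)-\sup_{H(S^c)=0}\ell(H),\qquad \Lambda_n^\circ=\ell(\hat G_n)-\ell(G_n).$$
The first is the statistic of Jiang and Zhang (2016) for the null class of all distributions on $S$. The alternative is unrestricted throughout.

### 3.1. Main results

In this subsection $I$ is a fixed compact interval, possibly a single point. The constants $C,c>0$ are universal, and $n_0$ depends only on the length of $I$.

**Theorem 1.** *Under every distribution in $H_0(I)$, for all $n\ge n_0$ and $t\ge0$,*
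$$P\big\{\Lambda_n(I)\ge C(\sqrt{\log n}+t)\big\}\le e^{-t}.$$

**Theorem 2.** *Uniformly over $H_0(I)$, $P\{\Lambda_n(I)>c\sqrt{\log n}\}\to1$. Moreover, under every distribution in $H_0(I)$, for all $n\ge n_0$ and $t\ge\sqrt{\log n}$,*
$$P\{\Lambda_n(I)>ct\}\ge e^{-t}.$$

Let $q(n,\alpha)$ be the smallest $q$ such that $P\{\Lambda_n(I)>q\}\le\alpha$ throughout $H_0(I)$. The two theorems determine its order.

**Corollary 1.** *For $n\ge n_0$ and $0<\alpha\le1/2$,*
$$c\{\sqrt{\log n}+\log(1/\alpha)\}\le q(n,\alpha)\le C\{\sqrt{\log n}+\log(1/\alpha)\}.$$

The proof also controls $\Lambda_n^\circ$, and hence the GLRT for any null class of distributions on $I$.

**Proposition 1.** *Under $H_0(I)$, for $n\ge n_0$ and $t\ge0$,*
$$P\{\Lambda_n^\circ\ge C(\log n/\log\log n+t)\}\le e^{-t}.$$
*If $I$ has positive length and the $\theta_i$ are i.i.d. uniform on $I$, then $E\Lambda_n^\circ\ge(1/2-o(1))\log n/\log\log n$.*

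To prove Theorem 1, we find a linear space of scores, depending on $G_n$, whose contribution to the two maximized likelihoods is the same up to $O(\sqrt{\log n})$. After this space is projected out, the remaining scores form a cone. The next lemma shows that the cone contributes $O(1)$ per unit length of the parameter range, however large the removed space is.

**Lemma 1.** *Let $w=e^{-W}$, where $W(x)-x^2/2$ is finite and convex on $\mathbb R$. Let $\omega$ be a monic polynomial whose roots are real and of even multiplicity. Let $Q$ be the projection in $L^2(w)$ onto the orthogonal complement of $\mathcal E=\{U\colon\omega(d/dx)U=0\}$. Then $u_\theta=Qe^{\theta x}/\|Qe^{\theta x}\|$ extends smoothly to all real $\theta$, and*
$$\langle u_\theta,u_{\theta'}\rangle\ge0,\qquad\|\partial_\theta u_\theta\|\le1\qquad\text{for all }\theta,\theta'.$$

Cones of scores are a standard way to describe mixture likelihood ratios (Azaïs, Gassiat, and Mercadier (2009)). We also use likelihood duality (Lindsay (1995)), the geometry of moment spaces (Karlin and Studden (1966)), and the floored density of Jiang and Zhang (2009). Theorem 2 builds on the nearly independent scores behind the divergence results of Hartigan (1985) and Jiang and Zhang (2019).

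### 3.2. Unbounded supports

For a half-line the null class has no finite weak moment, so Theorem 1 of Jiang and Zhang (2016) gives no bound. Its proof gives a polynomial rate if the true $G_n$ has a bounded weak moment. The next result needs no such condition.

**Theorem 3.** *For $0<\varepsilon\le1$ there are constants $C_\varepsilon$ and $n_\varepsilon$ with the following property. If $S$ is closed and has $k$ boundary points, $1\le k<\infty$, then under every distribution in $H_0(S)$, for all $n\ge n_\varepsilon$ and $t\ge0$,*
$$P\big\{\Lambda_n(S)\ge C_\varepsilon k(\log n+t)^{4+\varepsilon}\big\}\le e^{-t}/n.$$

No such bound holds for $\Lambda_n^\circ$. If $\theta_i=-iD$ and $D\to\infty$, fitting the empirical distribution of the data shows that $\Lambda_n^\circ$ is, in the limit, at least $\sum_i(X_i-\theta_i)^2/2$.

The proof exchanges $\hat G_n$ and $G_n$ near the boundary of $S$. Comparison of the GMLE with local modifications of itself is also the method of Han, Martínez León, and Qian (2026). We control the cost of the exchange through the following inequality.

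**Lemma 2.** *For measurable $\chi\colon\mathbb R\to(0,1)$, let $H_{\rm in}=\chi\hat G_n+(1-\chi)G_n$ and $H_{\rm out}=(1-\chi)\hat G_n+\chi G_n$. Let $p_i$ and $\hat p_i$ be the posterior means of $\chi(\theta)$ given $X_i$ under the priors $G_n$ and $\hat G_n$. Then*
$$0\le\ell(\hat G_n)-\ell(H_{\rm out})\le\ell(H_{\rm in})-\ell(G_n)-2\sum_{i=1}^n\log\Big\{\sqrt{p_i\hat p_i}+\sqrt{(1-p_i)(1-\hat p_i)}\Big\}.$$

## 4. Conclusion

For a fixed compact interval, the infinite-dimensional nuisance parameter does not affect the order of the GLRT. For a half-line, it affects the order by at most a power of $\log n$. We have not determined the exact order for a half-line, and our constants are not intended for numerical calibration. The cancellation uses the fact that the null contains all distributions on $S$. We make no claim about null classes defined by moment bounds.

## 5. Proofs

We write $G=G_n$, $f=f_n$, $\hat G=\hat G_n$, and $\hat f=\hat f_n$, and $Z$ is a standard normal variable. Let $\mathbb P_n$ be the empirical measure and $\zeta(h)=\mathbb P_nh-\int hf$. Independence and $y\le e^{y-1}$ give, for $g\ge0$,
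$$E\prod_{i=1}^n\sqrt{g(X_i)/f(X_i)}\le\exp\Big\{n\Big(\int\sqrt{gf}-1\Big)\Big\}.\tag{5.1}$$
We use five known results.

**(F1)** (Zhang (2009); Jiang and Zhang (2016, Lemma 1).) For small $\eta$ and $R\ge|\log\eta|^{1/2}$, the normal mixture densities are covered by $\exp(CR|\log\eta|^{3/2})$ balls of radius $\eta$ in the supremum norm on an interval of length $2R$.

**(F2)** (Brascamp and Lieb (1976).) If a probability density is $e^{-W}$ with $W-x^2/2$ convex, then $\operatorname{Var}(g)\le E(g')^2$ under it.

**(F3)** (Nazarov (1993).) Let $U$ be a linear combination of $k$ functions $e^{\lambda x}$ with $\lambda\in[-a,a]$. If $B'$ is a subset of positive measure of an interval $B$, then $\sup_B|U|\le e^{a|B|}(C|B|/|B'|)^{k-1}\sup_{B'}|U|$. By passage to the limit, repeated exponents are allowed and are counted with multiplicity.

**(F4)** (Talagrand's inequality; Massart (2000).) For a separable class of bounded functions, with probability at least $1-e^{-x}$,
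$$\sup|\zeta(h)|\le C\Big\{E\sup|\zeta(h)|+\sup\Big(\frac xn\int h^2f\Big)^{1/2}+\frac xn\sup\|h\|_\infty\Big\}.$$

**(F5)** (Kolmogorov; Ledoux and Talagrand (1991, Lemma 8.1).) If $Y$ has variance one and is a sum of independent centered variables bounded by $b$, then $\log P(Y>x)\ge-(1+o(1))x^2/2$ as $x\to\infty$ and $xb\to0$.

### 5.1. The two lemmas

**Proof of Lemma 1.** Let $t_1,\ldots,t_J$ be the roots of $\omega$. Then $Qe^{\theta x}$ is $\omega(\theta)$ times the projection of the divided difference of $t\mapsto e^{tx}$ at $t_1,\ldots,t_J,\theta$. This projection is smooth in $\theta$ and never zero, and $\omega\ge0$. This gives the extension. By continuity we may assume that $\theta,\theta'$ are not roots.

Suppose for the moment that the $t_j$ are distinct. Put $a=(t_1,\ldots,t_J,\theta)$ and $b=(t_1,\ldots,t_J,\theta')$. The product of $\langle Qe^{\theta x},Qe^{\theta'x}\rangle$ and the Gram determinant of the $e^{t_jx}$ is
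$$\det\big(\langle e^{a_ix},e^{b_jx}\rangle\big)=\int_{x_1<\cdots<x_{J+1}}\det(e^{a_ix_j})\det(e^{b_ix_j})\prod_jw(x_j)\,dx_j.$$
By total positivity, $\det(e^{a_ix_j})$ has the sign of $\prod_{i<j}(a_j-a_i)$ on this region. Hence $\omega(\theta)\omega(\theta')\langle Qe^{\theta x},Qe^{\theta'x}\rangle\ge0$. The basis of divided differences shows that $Q$ is continuous in the roots. Letting them coalesce proves the first inequality.

Let $R=Qe^{\theta x}\in e^{\theta x}+\mathcal E$. Since $d/dx-\theta$ is invertible on $\mathcal E$, there is $U\in xe^{\theta x}+\mathcal E$ with $U'-\theta U=R$. Now $\|R\|\,\|\partial_\theta u_\theta\|$ is the distance from $xe^{\theta x}$ to $\mathcal E+\mathbb Re^{\theta x}$. By (F2) for the weight $e^{2\theta x}w$, its square is at most
$$\min_y\int(Ue^{-\theta x}-y)^2e^{2\theta x}w\le\int\{(Ue^{-\theta x})'\}^2e^{2\theta x}w=\|R\|^2.\qquad\square$$

**Proof of Lemma 2.** At $X_i$, we have $f_{H_{\rm in}}=\hat p_i\hat f+(1-p_i)f$ and $f_{H_{\rm out}}=p_if+(1-\hat p_i)\hat f$. By the Cauchy–Schwarz inequality, their product is at least
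$$f\hat f\Big\{\sqrt{p_i\hat p_i}+\sqrt{(1-p_i)(1-\hat p_i)}\Big\}^2.$$
Take logarithms, sum over $i$, and use $H_{\rm in}+H_{\rm out}=\hat G+G$. The first inequality holds because $\hat G$ maximizes $\ell$. $\square$

### 5.2. Preparations for a compact interval

By translation, take $I=[-M,M]$. Put
$$L=\log n,\quad T=4\sqrt L,\quad K=\lceil\sqrt L\rceil,\quad d=\lceil8L/\log L\rceil,\quad\rho=AmT/n,$$
where $\sqrt L\le m\le L^2$ and $A\ge1$ is a large universal constant. Constants $C,c$ do not depend on $A$ or $M$, while $C_A$ may depend on $A$. We take $n$ large depending on $M$ and $A$. All $o(\cdot)$ terms are uniform in $m$ and in the null distribution.

We have
$$e^{-M|x|-M^2/2}\le f(x)/\varphi(x)\le e^{M|x|},\qquad|(\log f)'(x)+x|\le M.\tag{5.2}$$
Thus $\mathcal O=\{f<\rho\}$ consists of two half-lines with endpoints $\pm(1+o(1))\sqrt{2L}$, and
$$\int_{\mathcal O}f\le\int_{\mathcal O}\sqrt{\rho f}\le4\rho/\sqrt L=16Am/n.\tag{5.3}$$

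*A crude bound.* By (F1), there are $e^{CL^2}$ functions $g_j$, equal to one outside $[-T,T]$, such that every mixture density $f_H$ satisfies $f_H\le g_j\le f_H+2n^{-3}$ on $[-T,T]$ for some $j$. For this $j$, $\int\sqrt{g_jf}\le1-d_{\rm H}^2(f_H,f)/2+1/n$. Hence (5.1) gives
$$E\sup_{H(\mathbb R)=1}\exp\big[\{\ell(H)-\ell(G)+nd_{\rm H}^2(f_H,f)\}/2\big]\le e^{CL^2}.\tag{5.4}$$

*The scores.* Let $\bar f=\max(f,\rho)$, $\langle g,h\rangle=\int gh\bar f$, and $s_\theta=\varphi(\cdot-\theta)/\bar f$. Then $E\zeta(h)^2\le\|h\|^2/n$. Define a positive measure $\bar{\mathbb P}\ge\mathbb P_n$ by
$$\bar{\mathbb P}h=\mathbb P_nh+\int h(\bar f-f)=\int h\bar f+\zeta(h).$$

*The nodes.* Let $\mathcal P_j$ be the compact set of monic polynomials of degree $j$ that have all roots in $I$ and do not change sign on $I$. For $p\in\mathcal P_j$, we identify $|p|$ with the polynomial $\pm p$. Put
$$\gamma_j=\min_{p\in\mathcal P_j}\int|p|\,dG,\qquad N=\max\{j\ge0\colon\gamma_j\ge\sqrt{j!/n}\},\qquad J_0=(N-K)_+.$$
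Since $\gamma_0=1$ and $\gamma_j\le(2M)^j$, we have $0\le N\le(1+o(1))L/\log L$.

Let $t_1,\ldots,t_{N+1}$ be the roots of a minimizer for $\gamma_{N+1}$. Only the endpoints of $I$ can have odd multiplicity. We can therefore append points of $I$ so that every value in $t_1,\ldots,t_J$ occurs an even number of times, where $N+K+1\le J\le N+K+4$. Continue arbitrarily in $I$ up to $t_d$.

Let $\omega_j(\theta)=\prod_{i\le j}(\theta-t_i)$. Let $\psi_j=s[t_1,\ldots,t_{j+1}]$ be the divided difference of $\theta\mapsto s_\theta$, and let $V_j=\operatorname{span}(\psi_0,\ldots,\psi_{j-1})$. Write $\Pi$ for the projection onto $V_J$ and $Q=1-\Pi$. Define $z_j\in V_j$ by $\langle z_j,v\rangle=\zeta(v)$ for $v\in V_j$.

The map $U\mapsto U\varphi/\bar f$ is an isometry from $L^2(w)$, where $w=e^{-W}=\varphi^2/\bar f$. As $\bar f/\varphi$ is log-convex, Lemma 1 applies. We keep the name $u_\theta$ for the image of the curve, so that $Qs_\theta=\|Qs_\theta\|u_\theta$.

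*Interpolation bounds.* For a polynomial $p$, let $p^\flat(x)=Ep(x+\mathrm iZ)$. The Hermite expansion gives $Ep^\flat(\theta+Z)=p(\theta)$. If $p$ is monic of degree $j$ with roots within $2M$ of $\theta$, it also gives
$$Ep^\flat(\theta+Z)^2=\sum_i\frac{p^{(i)}(\theta)^2}{i!}\le j!\sum_i\frac{(2M\sqrt j)^{2i}}{i!^2}\le j!\,e^{4M\sqrt j}.\tag{5.5}$$
For $p(\theta)=\theta^j$, $p^\flat$ is the Hermite polynomial $\mathrm{He}_j$. For $\theta\in I$, a shift of $Z$ by $\pm2M$ and (5.5) show that
$$\|\partial_\theta^js_\theta\|^2\le E\,\mathrm{He}_j(Z)^2e^{2M|Z|+2M^2}\le2j!\,e^{4M^2+4M\sqrt j}.$$
Since $\sqrt d=o(K)$, the Hermite–Genocchi formula yields
$$\|s[x_0,\ldots,x_j]\|\le e^{o(K)}/\sqrt{j!},\qquad x_0,\ldots,x_j\in I,\quad j\le d.\tag{5.6}$$

Let $\tilde s_\theta=\sum_{j<d}\omega_j(\theta)\psi_j$ be the Newton interpolant, and put $\tilde s_H=\int\tilde s_\theta\,dH\in V_d$ for $H$ on $I$. The supremum and $L^1(dx)$ norms of $\varphi^{(d)}$ are at most $\sqrt{d!}$, and $(2M)^d/\sqrt{d!}\le n^{-3}$. Therefore
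$$\sup|f_H-\tilde s_H\bar f|\le n^{-3}H(I),\qquad\int|f_H-\tilde s_H\bar f|\le n^{-3}H(I).\tag{5.7}$$

**Lemma 3.** *Let $a_0=\sqrt L/50$.*

(i) *For $v\in V_d$, both $\|v\|_\infty$ and $\sup_{|x|\le2\sqrt L}|v|\bar f/f$ are at most $n^{o(1)}\|v\|$, and $\int_{\mathcal O}v^2\bar f^2/f\le n^{-1+o(1)}\|v\|^2$.*

(ii) *For $|\theta|\le a_0$, both $\|u_\theta\|_\infty$ and $\|\partial_\theta u_\theta\|_\infty$ are at most $n^{1/10}$.*

(iii) *For $|\theta|>a_0$, $\|s_\theta\|\ge n^c$ and $\|\Pi s_\theta\|\le n^{o(1)}$.*

**Proof.** Fix $0<\epsilon\le1/50$ and let $a=\epsilon\sqrt L$. Let $h=U\varphi/\bar f$, where $U$ has at most $d$ exponents, all in $[-a,a]$. On $[-a,a]$ we have $w\ge\varphi(a)e^{-Ma}$. By Markov's inequality, $|U|\le e^{a^2}\|h\|$ on a subset of $[-a,a]$ of measure $a$. With $y=\max(|x|,2\sqrt L)$, (F3), (5.2), and $d=o(L)$ give
$$|h(x)|\bar f(x)/f(x)\le e^{2ay+a^2+My+M^2/2}(Cy/a)^d\|h\|\le e^{1.1\epsilon y^2}\|h\|.$$
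For $|x|\ge2\sqrt L$ we have $f/\bar f\le nf\le e^{-x^2/5}$. It follows that $\|h\|_\infty\le n^{4.4\epsilon}\|h\|$ and $\int_{\mathcal O}h^2\bar f^2/f\le n^{-1+C\epsilon}\|h\|^2$.

Part (i) follows because $\epsilon$ is arbitrary. Part (ii) follows from Lemma 1 with $\epsilon=1/50$, since $J+2\le d$. For (iii), $\|s_\theta\|^2\ge c/\max_{|x-\theta|\le1}\bar f(x)$, while $|\langle s_\theta,v\rangle|\le\|v\|_\infty$. $\square$

*The cone.* Let $\mathcal R$ consist of the functions $r=\int_{-T}^Tu_\theta\,d\mu(\theta)$, where $\mu$ is a finite positive measure. Partition $[-T,T]$ into intervals $B_j$ with lengths in $[1/2,1]$. By Lemma 1, $\langle u_\theta,u_{\theta'}\rangle$ is at least $1/2$ within each $B_j$ and is always nonnegative. Hence
$$\sum_j\mu(B_j)^2\le2\|r\|^2,\qquad\mu([-T,T])\le C\sqrt T\|r\|.\tag{5.8}$$
Write $r=r_0+b$, where
$$b=\int_{|\theta|>a_0}\frac{s_\theta}{\|Qs_\theta\|}\,d\mu,\qquad r_0=\int_{|\theta|\le a_0}u_\theta\,d\mu-\Pi b.$$
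Nonnegativity of the inner products gives $\|Qb\|\le\|r\|$. Lemma 3 and (5.8) give $\|\Pi b\|=o(1)\|r\|$. Thus $\|b\|^2\le1.1\|r\|^2$ and $\|r_0\|_\infty\le n^{1/9}\|r\|$.

Now $b=f_\nu/\bar f$ for a positive measure $\nu$ on $[-T,T]$. Unless $b=0$, both $\log b$ and $\log\bar f$ are $CT$-Lipschitz on $[-2T,2T]$. So $b^2\bar f\le CT\|b\|^2$ there. Outside this interval, $b\le n\varphi(T)\nu(\mathbb R)\le\|b\|/n$, because $\nu(\mathbb R)\le2\int_{-2T}^{2T}b\bar f\le4\|b\|$. Since $\bar f\ge\rho$, we conclude that
$$\|r\|_\infty\le C\sqrt{n/(Am)}\,\|r\|,\qquad r\in\mathcal R.\tag{5.9}$$

**Lemma 4.** *If $A$ is large enough, the following hold on an event $\Omega$ of probability at least $1-e^{-m}$, for all $v\in V_d$ and $r\in\mathcal R$:*

(a) $\sum_{X_i\in\mathcal O}\log\{e\rho/f(X_i)\}\le C_Am$;

(b) $n\|z_d\|^2\le C(d+m)$, $\ n\|z_J-z_{J_0}\|^2\le Cm$, *and* $|\zeta(r)|\le C\sqrt{m/n}\,\|r\|$;

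(c) $|\zeta((v+r)^2)|\le n^{-1/4}\|v\|^2+\|r\|^2/2$.

**Proof.** We exclude six events, each of probability at most $e^{-2m}$. The exponential of half the sum in (a) has mean at most $\exp(n\int_{\mathcal O}\sqrt{e\rho f})$. So (a) follows from (5.3).

For (b), use (F4) with $x=2m$. On the unit ball of a $j$-dimensional subspace of $V_d$, $E\sup|\zeta|\le\sqrt{j/n}$. Lemma 3(i) and $J-J_0\le2K+4$ then give the first two bounds. By (5.8) and the Sobolev inequality $\sup_{B_j}F^2\le C\int_{B_j}(F^2+F'^2)$,
$$E\sup_{r\in\mathcal R,\|r\|\le1}\zeta(r)^2\le C\int_{-T}^TE\{\zeta(u_\theta)^2+\zeta(\partial_\theta u_\theta)^2\}\,d\theta\le CT/n.$$
With (5.9), this gives the third bound.

For (c), let $(e_j)$ be an orthonormal basis of $V_d$. Consider the products $h_1h_2$ with
$$h_1\in\{e_j\}\cup\{u_\theta\colon|\theta|\le a_0\},\qquad h_2\in\{e_j\}\cup\{u_\theta\colon|\theta|\le T\}.$$
They are bounded by $Cn^{3/5}$. Their norms are at most $n^{1/10}$, and this remains true if either or both factors are differentiated once in their parameters. The Sobolev inequality in each parameter and (F4) give $\sup|\zeta(h_1h_2)|\le L^Cn^{-2/5}$. By (5.8),
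$$(v+r)^2-b^2=(v+r_0)(v+2r-r_0)$$
is a signed mixture of such products with total weight at most $L^C(\|v\|^2+\|r\|^2)$.

It remains to show that $|\zeta(b^2)|\le\|b\|^2/4$. Split $[-2T,2T]$ into $CT^2$ equal intervals $B$, so short that every $b^2$ varies by a factor of at most $1.1$ on each. Since $n\int_B\bar f\ge cAm$, Bernstein's inequality gives $|\zeta(1_B)|\le0.1\int_B\bar f$ for all $B$, except with probability $CT^2e^{-cAm}\le e^{-2m}$. Then $\bar{\mathbb P}(b^21_B)/\int_Bb^2\bar f$ lies in $[0.81,1.21]$. The region outside $[-2T,2T]$ contributes at most $\|b\|^2/n^2$ to $|\zeta(b^2)|$. $\square$

### 5.3. The two likelihood maxima

Define $\Phi(h)=\zeta(h)-\bar{\mathbb P}h^2/2$. On $\Omega$, $\|z_j\|\le CL/\sqrt n$ for every $j\le d$.

**Lemma 5.** *If $A$ is large enough, then $\ell(\hat G)-\ell(G)\le n\|z_J\|^2/2+C_Am$ on $\Omega$.*

**Proof.** For $v\in V_J$ and $r\in\mathcal R$, orthogonality and Lemma 4 give
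$$\Phi(v+r)\le\|z_J\|\|v\|-\frac{1-n^{-1/4}}2\|v\|^2+C\sqrt{m/n}\,\|r\|-\frac{\|r\|^2}4.$$
By (5.8) and weak compactness, $\Phi$ attains its maximum over the convex cone $V_J+\mathcal R$ at some $g=v+r$. The first two terms on the right sum to at most $\|z_J\|^2/2+1/n$, whereas $\Phi(g)\ge\Phi(z_J)\ge\|z_J\|^2/2-1/n$. Therefore
$$\|r\|\le C\sqrt{m/n},\qquad\|v\|\le CL/\sqrt n,\qquad\Phi(g)\le\|z_J\|^2/2+Cm/n.$$
By (5.9), $\|r\|_\infty\le C/\sqrt A\le1/4$ for large $A$. Also $\|v\|_\infty\le n^{-1/2+o(1)}$, so $|g|\le1/2$.

Optimality gives $\zeta(h)\le\bar{\mathbb P}(gh)$ on the cone, with equality for $h\in V_J$ and for $h=g$. In particular, $\Phi(g)=\bar{\mathbb P}g^2/2$. For $|\theta|\le T$, $s_\theta$ lies in the cone, and so
$$\mathbb P_n\{(1-g)s_\theta\}\le\bar{\mathbb P}\{(1-g)s_\theta\}=1+\zeta(s_\theta)-\bar{\mathbb P}(gs_\theta)\le1.$$
For $|\theta|>T$, we have $s_\theta\le1/n$ off $\mathcal O$ and $s_\theta\le1/\rho$ on $\mathcal O$. By Lemma 4(a), $\mathcal O$ contains at most $C_Am$ observations, so the left side is $o(1)$. Integrating over $\hat G$ gives $\mathbb P_n\{(1-g)\hat f/\bar f\}\le1$. By Jensen's inequality and Lemma 4(a),
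$$\ell(\hat G)-\ell(G)\le n\mathbb P_n\log(\bar f/f)-n\mathbb P_n\log(1-g)\le C_Am+n\mathbb P_n(g+g^2/2+|g|^3).$$
Here $\mathbb P_ng^2/2\le\Phi(g)$, and $n\mathbb P_n|g|^3\le4n\|v\|_\infty^3+n\bar{\mathbb P}r^2\le Cm$.

It remains to bound $\mathbb P_ng$. Let $s_*=f/\bar f=\int s_\theta\,dG$ and $r_*=Qs_*\in\mathcal R$. By the Newton remainder formula, (5.6), and the definition of $N$,
$$\|r_*\|\le\gamma_{N+1}\frac{(2M)^{J-N-1}e^{o(K)}}{\sqrt{J!}}\le\frac{(2M)^{J-N-1}e^{o(K)}}{\sqrt{n\,(J-N-1)!}}\le\frac{e^{-K}}{\sqrt n}.$$
The equality on $V_J$, Lemma 4, and the Cauchy–Schwarz inequality now give
$$\bar{\mathbb P}\{(1-g)s_*\}=1+\zeta(r_*)-\bar{\mathbb P}(gr_*)\ge1-1/n.$$
Since $s_*\le1$, the left side is at most $1-\mathbb P_ng+(3/2)\int_{\mathcal O}f$. Hence $n\mathbb P_ng\le C_Am$ by (5.3). $\square$

**Lemma 6.** *On $\Omega$, there is a finite measure $H$ on $I$ with $\ell(H)-\ell(G)\ge n\|z_{J_0}\|^2/2-C_Am$.*

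**Proof.** If $J_0=0$, take $H=G$. Otherwise $M>0$ and $J_0=N-K$. Let $\mathcal C$ be the convex cone of all $\tilde s_H$ with $H$ a finite measure on $I$. We first show that
$$\operatorname{dist}(\tilde s_G+z,\mathcal C)\le e^{o(K)}/\sqrt n\qquad\text{if }z\in V_{J_0},\ \|z\|\le e^K/\sqrt n.\tag{5.10}$$

Write $z=\sum_{j<J_0}c_j\psi_j$. Since $\int\omega_j^\flat\psi_i\bar f=\omega_j[t_1,\ldots,t_{i+1}]=1\{i=j\}$, we have $c_j=\int\omega_j^\flat z\bar f$. By (5.5), Lemma 3(i), and the Cauchy–Schwarz inequality in $L^2(f)$, $|c_j|\le e^{o(K)}\sqrt{j!}\,\|z\|$. For polynomials $F$, define
$$D(F)=\sum_{j<J_0}c_jF[t_1,\ldots,t_{j+1}],\qquad\Gamma(F)=\int F\,dG+D(F).$$
Let $p\in\mathcal P_k$ with $k\in\{N,N+1\}$. Then $|p[t_1,\ldots,t_{j+1}]|\le\binom kj(2M)^{k-j}$. As $\sqrt k=o(K)$,
$$|D(p)|\le e^{o(K)}\|z\|\sqrt{k!}\sum_{i>K}\frac{(2M\sqrt k)^i}{i!}\le\sqrt{k!/n}.$$
Put $\sigma=\sqrt{(N+1)!/n}>\gamma_{N+1}$. We have shown that $\Gamma(|p|)\ge0$ on $\mathcal P_N$ and $\Gamma(|p|)\ge-\sigma$ on $\mathcal P_{N+1}$.

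Every polynomial of degree at most $k$ that is nonnegative on $I$ is a nonnegative combination of the $|p|$, $p\in\mathcal P_k$. Indeed, these polynomials form a closed pointed cone, which is generated by its extreme rays. If $F$ has fewer than $k$ zeros in $I$, counted with multiplicity, let $F_1$ be the factor carrying them. Then $F\pm\epsilon F_1$ and $F\pm\epsilon\theta F_1$ stay in the cone for small $\epsilon$, so $F$ is not extreme.

Consequently, $\Gamma\ge0$ on polynomials of degree at most $N$ that are nonnegative on $I$. Suppose that $F\ge0$ on $I$ has degree $N+1$ and leading coefficient $\pm B$, with $B>0$. In its representation, the terms with the same leading sign have total weight at least $B$. Removing weight $B$ from them leaves a nonnegative polynomial of degree at most $N$. Hence
$$\Gamma(F)\ge-B\sigma.\tag{5.11}$$

By duality, the distance in (5.10) is the supremum of $-\langle q,\tilde s_G+z\rangle$ over all $q\in V_d$ such that $\|q\|\le1$ and
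$$F(\theta)=\langle q,\tilde s_\theta\rangle=\sum_{j<d}\langle q,\psi_j\rangle\omega_j(\theta)\ge0\quad\text{on }I.$$
For such $q$, $\langle q,\tilde s_G+z\rangle=\Gamma(F)$. By (5.6), the sum of the terms with $j>N$ is bounded in absolute value on $I$ by $B|\omega_{N+1}|$, where $B=e^{o(K)}/\sqrt{(N+1)!}$. Replace that sum by $B|\omega_{N+1}|$, and call the result $F^\sharp$. Then $D(F^\sharp)=D(F)$ and $0\le F^\sharp\le F+2B|\omega_{N+1}|$ on $I$. By (5.11),
$$\Gamma(F)\ge\Gamma(F^\sharp)-2B\gamma_{N+1}\ge-3B\sigma.$$
This proves (5.10).

Apply (5.10) to $z=e^{K/2}z_{J_0}$. Mix the resulting measure with $G$, using the weights $e^{-K/2}$ and $1-e^{-K/2}$. This gives a measure $H'$ on $I$ such that $y=\tilde s_{H'}-\tilde s_G$ satisfies
$$\|y-z_{J_0}\|\le e^{-K/3}/\sqrt n.$$
Lemma 3(i) and (5.3) give $\|y\|_\infty\le n^{-1/2+o(1)}$ and $n\int_{\mathcal O}|y|\bar f\le1$. By (5.7), $H'(I)\le2$. Take $H=H'+G/n$. Then
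$$|f_H-(1+1/n)f-y\bar f|\le3n^{-3},\qquad n\{H(I)-1\}\le n\int yf+3.$$

We bound $f_H/f$ in three regions.

- Off $\mathcal O$, $f_H/f\ge1+y$, so $\log(f_H/f)\ge y-y^2/2-1/n$.
- On $\mathcal O\cap\{f\ge n^{-3/2}\}$, Lemma 3(i) gives $f_H/f=1+o(1)$.
- Where $f<n^{-3/2}$, $\log(f_H/f)\ge-L\ge-2\log(\rho/f)$.

Thus $\log(f_H/f)\ge y-y^2/2-2\log(e\rho/f)$ on $\mathcal O$. By Lemma 4(a), $\ell(H)-\ell(G)\ge n\Phi(y)-C_Am$. Finally, Lemma 4(b) and (c) give
$$\Phi(y)\ge\langle z_d,y\rangle-(1+n^{-1/4})\|y\|^2/2\ge\|z_{J_0}\|^2/2-1/n.\qquad\square$$

From now on $A$ is fixed, and $C_A$ is absorbed in $C$.

**Proof of Theorem 1.** Let $m=\sqrt L+t$. If $m\le L^2$, Lemmas 4–6 show that, with probability at least $1-e^{-m}$,
$$\Lambda_n(I)\le\frac n2\big(\|z_J\|^2-\|z_{J_0}\|^2\big)+Cm=\frac n2\|z_J-z_{J_0}\|^2+Cm\le C'm.$$
If $m>L^2$, use $\Lambda_n(I)\le\Lambda_n^\circ$, (5.4), and Markov's inequality. $\square$

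**Proof of Proposition 1.** The upper bound follows in the same way from Lemmas 4(b) and 5 and from (5.4).

For uniform $G$, Jensen's inequality gives $\int|p|\,dG\ge\exp\int\log|p|\,dG\ge(M/e)^j$ on $\mathcal P_j$. Hence $J_0\sim L/\log L$. Let $(e_j)$ be an orthonormal basis of $V_{J_0}$, and put $Y=n\|z_{J_0}\|^2=n\sum_j\zeta(e_j)^2$. Lemma 3(i) and Bessel's inequality give
$$EY=\sum_j\Big\{\int e_j^2f-\langle e_j,f/\bar f\rangle^2\Big\}\ge(1-o(1))J_0-1.$$
Also $n^2E\zeta(e_j)^4\le4$, so $EY^2\le4d^2$. Since $\Lambda_n^\circ\ge0$, Lemma 6 with $m=\sqrt L$ gives $E\Lambda_n^\circ\ge EY/2-de^{-m/2}-Cm$. $\square$

**Proof of Theorem 2.** Take $m=L^2$. Let $\hat G_0$ maximize $\ell$ over measures on $I$, and let $\hat f_0=f_{\hat G_0}$. By (5.4), the event $\Omega'=\Omega\cap\{nd_{\rm H}^2(\hat f_0,f)\le CL^2\}$ has probability at least $1-2e^{-L^2}$.

Put $y=\tilde s_{\hat G_0}-\tilde s_G$. Off $\mathcal O$, (5.2) gives $\hat f_0\le n^{o(1)}f$. So, by (5.7), $\int_{\mathcal O^c}y^2f\le n^{-1+o(1)}$ on $\Omega'$. Lemma 3(i) and (5.7) then give $\hat f_0\le(1+\delta)\bar f$ everywhere, with $\delta=n^{-1/2+o(1)}$.

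For a measure $\nu$ on $[-T,T]$, the function $b=f_\nu/\bar f$ lies in $V_J+\mathcal R$, so $\mathbb P_nb^2\le2\|b\|^2$ on $\Omega'$. Comparing $\hat G_0+(1+\delta)\nu$ with $\hat G_0$ and using $\log(1+b)\ge b-b^2/2$, we obtain
$$\Lambda_n(I)\ge n\zeta(b)-n\|b\|^2-n\delta\int b\bar f-n\int_{\mathcal O}b\bar f\quad\text{on }\Omega'.\tag{5.12}$$

Let $\mathcal K$ be the set of integers in $[\sqrt L/2,\sqrt L]$. For $k\in\mathcal K$, put $\vartheta_k=W'(k)/2=k/2+O(M)$ and $h_k=s_{\vartheta_k}/\|s_{\vartheta_k}\|$. The density $p_k=h_k^2\bar f$ is proportional to $e^{2\vartheta_kx-W(x)}$, so $p_k(x)e^{(x-k)^2/2}$ is log-concave and maximal at $k$. With the bound on $b^2\bar f$ preceding (5.9), this gives
$$\int_{|x-k|>a}p_k\le P(|Z|>a),\qquad p_k(x)\le CTe^{-(x-k)^2/2}.$$
The first bound implies $\langle h_j,h_k\rangle\le2e^{-(j-k)^2/16}$, and hence $\|\sum a_kh_k\|^2\le C\sum a_k^2$. The second bound, (5.2), and Lemma 3(iii) show that each of
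$$\int h_k\bar f,\qquad\int_{\mathcal O}p_k,\qquad\sqrt n\int_{\mathcal O}h_k\bar f,\qquad n^{-1/2}\|h_k\|_\infty$$
is at most $n^{-c}$. For the last one, treat $|x|\le1.2\sqrt L$ and its complement separately. Moreover, $Eh_k(X_i)\le\sup_{\theta\in I}\|s_\theta\|_\infty\int h_k\bar f\le n^{o(1)-c}$.

Thus $Y_k=\sqrt n\,\zeta(h_k)$ has variance $1+o(1)$ and is a sum of independent centered variables bounded by $n^{-c}$. By (5.12), on $\Omega'$,
$$\Lambda_n(I)\ge\sum_ka_kY_k-\Big\|\sum_ka_kh_k\Big\|^2-1\qquad\text{for all }a_k\in[0,L].\tag{5.13}$$

The central limit theorem gives $EY_k^+\to(2\pi)^{-1/2}$ uniformly. The Efron–Stein inequality gives $\operatorname{Var}(\sum Y_k^+)\le2\|\sum h_k\|^2\le C|\mathcal K|$. So $\sum Y_k^+\ge|\mathcal K|/3$ with probability tending to one. Taking $a_k=c_01\{Y_k>0\}$ with a small universal $c_0$ proves the first assertion.

For $\sqrt L\le t\le8L$, fix one $k$. By (F5), $P(Y_k>\sqrt t)\ge e^{-3t/4}$. Take $a_k=\sqrt t/2$ and all other coefficients zero in (5.13). Then $\Lambda_n(I)\ge t/4-1$ with probability at least $e^{-3t/4}-2e^{-L^2}\ge e^{-t}$.

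For $t>8L$, the event $X_1>M+\sqrt t$ has probability at least $e^{-t}$. On it, adding mass $1/n$ at $X_1$ to $\hat G_0$ gives $\Lambda_n(I)\ge t/2-L-1\ge t/4$. $\square$

### 5.4. Unbounded supports

**Proof of Theorem 3.** The notation of Sections 5.2 and 5.3 is no longer in force, and constants may depend on $\varepsilon$. By conditioning, we may assume that the means are deterministic points of $S$, so that $G$ is their empirical distribution. Put
$$L=\log n+t,\qquad\beta=\frac3{3+\varepsilon},\qquad\tau=L^{1/2-1/\beta},\qquad s=A\tau^{-3}=AL^{3/2+\varepsilon},$$
where $A$ is a large constant. Constants $C,c$ do not depend on $A$.

Except with probability $e^{-3L}$, $\max_i|X_i-\theta_i|\le3\sqrt L$. We work on this event. Then $f(X_i)$ and $\hat f(X_i)$ are at least $e^{-6L}$, and every atom of $\hat G$ is within $4\sqrt L$ of a mean. Define
$$\Delta=\hat f-f,\qquad\tilde f=f+\hat f+e^{-6L},\qquad\kappa=\max\Big\{n^{-1/2},\ \sup_x|\Delta(x)|\tilde f(x)^{-1/2}\Big\}.$$

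*Step 1: analytic continuation.* We claim that
$$|\Delta(x+z)|\le C\kappa\tilde f(x)^{1/2},\qquad x\in\mathbb R,\ z\in\mathbb C,\ |z|\le\tau.\tag{5.14}$$
Let $\pi_x$ and $\hat\pi_x$ be the posterior laws of $\theta-x$ given $x$ under $G$ and $\hat G$. Then
$$\int e^{v^2/2}d\pi_x(v)=\frac{\varphi(0)}{f(x)},\qquad\int e^{zv}d\pi_x(v)=e^{z^2/2}\frac{f(x+z)}{f(x)},\tag{5.15}$$
and likewise for $\hat f$. Jensen's inequality gives $|f'|\le f\sqrt{2\log(1/f)}$, and likewise for $\hat f$. So $\log\tilde f$ is $C\sqrt L$-Lipschitz. Its values lie in $[-6L,0]$. Hence, for real $y$,
$$|\log\tilde f(x+y)-\log\tilde f(x)|\le C\min(\sqrt L|y|,L)\le C(|y|/\tau)^\beta.$$
On the upper half-plane, $\operatorname{Re}(-\mathrm iz)^\beta\ge\cos(\pi\beta/2)|z|^\beta$. For large $C'$, the function
$$z\mapsto\kappa^{-1}\tilde f(x)^{-1/2}\Delta(x+z)\exp\{-C'(-\mathrm iz/\tau)^\beta\}$$
is therefore bounded by one on the real line. Since $|\Delta(x+z)|\le e^{(\operatorname{Im}z)^2/2}$, it is bounded by $e^{4L}$ on the strip $0\le\operatorname{Im}z\le\sqrt L$. The three lines theorem bounds it by $\exp(4\sqrt L\operatorname{Im}z)$. As $\tau\le L^{-1/2}$, this and conjugation prove (5.14).

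*Step 2: the cost of the exchange.* For a nonempty set $\mathcal A\subset\{\theta_1,\ldots,\theta_n\}$, define
$$R_a(u)=\frac{e^{20L}}{\cosh((u-a)/s)},\qquad R=\sum_{a\in\mathcal A}R_a,\qquad\chi=\frac R{1+R},\qquad\psi=\chi(1-\chi).$$
Within distance $s$ of $\mathcal A$, $1-\chi\le e^{-19L}$. Outside $\mathcal W=\mathcal A+[-40sL,40sL]$, $\chi\le2e^{-19L}$. Since $\psi\le\sum_a\min(R_a,1/R_a)$, we have $\int\psi\le C|\mathcal A|s$.

Fix $x=X_i$. By (5.15) and Jensen's inequality, $e^{|v|/\sqrt L}$ has mean at most $C$ under both $\pi_x$ and $\hat\pi_x$. In particular, $f(x+z)/f(x)$ and $\hat f(x+z)/\hat f(x)$ are bounded by $C$ for $|z|\le\tau$. Now
$$\frac{\hat f(x+z)}{\hat f(x)}-\frac{f(x+z)}{f(x)}=\frac{\Delta(x+z)-\Delta(x)f(x+z)/f(x)}{\hat f(x)}=\frac{\Delta(x+z)-\Delta(x)\hat f(x+z)/\hat f(x)}{f(x)}.$$
One of the two denominators is at least $\tilde f(x)/3$. Hence (5.14), (5.15), and Cauchy's estimate give
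$$\Big|\int v^j\,d(\hat\pi_x-\pi_x)\Big|\le Cj!\,\tau^{-j}\kappa\hat f(x)^{-1/2}.\tag{5.16}$$

With $\lambda(v)=R(x+v)/R(x)$, we have
$$\chi(x+v)=\chi(x)+\psi(x)\xi(v),\qquad\xi=\frac{\lambda-1}{1+\chi(x)(\lambda-1)}.$$
For real $v$, $|\log\lambda|\le|v|/s$, so $|\xi|\le e^{|v|/s}-1$. For complex $|v|\le s/5$, the addition formula for $\cosh$ gives $|\lambda-1|\le1/2$, so $\xi$ is analytic with $|\xi|\le1$. Its Taylor coefficients thus satisfy $\xi_0=0$ and $|\xi_j|\le(5/s)^j$.

Let $N=\lceil L\rceil$. Treating $|v|\le s/10$ and $|v|>s/10$ separately, we find
$$\Big|\xi(v)-\sum_{j<N}\xi_jv^j\Big|\le C(10|v|/s)^Ne^{|v|/s},\qquad v\in\mathbb R.$$
Under either posterior, the right side has mean at most $C(20N\sqrt L/s)^N\le e^{-L}$ for large $A$. Since $s\tau\ge10N$ and $\kappa\ge e^{-L/2}$, summing (5.16) gives, in the notation of Lemma 2,
$$|\hat p_i-p_i|\le\frac{C\psi(X_i)\kappa}{s\tau\,\hat f(X_i)^{1/2}}.$$

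Both posterior means of $|\xi|$ are at most $C\sqrt L/s\le1/4$. So $p_i,\hat p_i\ge3\chi(X_i)/4$ and $1-p_i,1-\hat p_i\ge3\{1-\chi(X_i)\}/4$. In particular, $f_{H_{\rm in}}(X_i)$ and $f_{H_{\rm out}}(X_i)$ are at least $e^{-6L}/2$. Also, the $i$-th logarithm in Lemma 2 is at least $-C(\hat p_i-p_i)^2/\psi(X_i)$.

As $\log\psi$ is $1/s$-Lipschitz, $\psi\le C\varphi*\psi$. Then (2.1) gives $\sum_i\psi(X_i)/\hat f(X_i)\le Cn\int\psi\le Cn|\mathcal A|s$. Since $1/(s\tau^2)=\tau/A$, Lemma 2 becomes
$$0\le\ell(\hat G)-\ell(H_{\rm out})\le\ell(H_{\rm in})-\ell(G)+C|\mathcal A|\,n\tau\kappa^2/A.\tag{5.17}$$

*Step 3: the local likelihood ratio.* Up to total variation $4e^{-19L}$, $H_{\rm in}$ is the sum of $G|_{\mathcal W^c}$ and $|\mathcal A|$ measures of mass at most two, each on an interval $a+[-40sL,40sL]$. For each of these, discretize the mass and apply (F1) on $a+[-41sL,41sL]$ with $\eta=e^{-20L}$. Doubling the radius, we choose the centers among mixtures supported on the smaller interval. Outside the larger interval these mixtures are negligible.

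We obtain a deterministic family of at most $\exp(C|\mathcal A|sL^{5/2})$ finite measures. One of them, $H$, has $f_H$ within $e^{-10L}$ of $f_{H_{\rm in}}$ in both the supremum and $L^1$ norms. Replacing $H_{\rm in}$ by $H$ changes each of $\ell$ and $nd_{\rm H}^2(\cdot,f)$ by at most one. For each fixed $H$, (5.1) gives
$$E\exp\big[\{\ell(H)-\ell(G)+nd_{\rm H}^2(f_H,f)\}/2\big]\le1.$$
A union bound and (5.17) show that, except with further probability $e^{-3L}$,
$$0\le\ell(\hat G)-\ell(H_{\rm out})\le C|\mathcal A|\big(AL^{4+\varepsilon}+n\tau\kappa^2/A\big)-nd_{\rm H}^2(f_{H_{\rm in}},f).\tag{5.18}$$

We impose (5.18) for the $n$ singletons and for one more deterministic set $\mathcal A_*$. To form $\mathcal A_*$, choose for each boundary point of $S$ one mean within $4\sqrt L$ of it, if there is one. The total exceptional probability is at most $(n+2)e^{-3L}\le e^{-L}=e^{-t}/n$.

*Step 4: bounding $\kappa$.* Suppose that $\kappa>n^{-1/2}$. The supremum defining $\kappa$ is then attained at a point $x_0$ with $f(x_0)+\hat f(x_0)\ge\kappa^2>1/n$. So $x_0$ is within $6\sqrt L$ of some $\theta_i$.

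By (5.14) and Cauchy's estimate, $|\Delta|\ge\kappa\tilde f(x_0)^{1/2}/2$ on an interval of length $c\tau$ around $x_0$. On this interval $\tilde f\le C\tilde f(x_0)$, so $(\hat f^{1/2}-f^{1/2})^2\ge c\kappa^2$. For $\mathcal A=\{\theta_i\}$, we also have $|f_{H_{\rm in}}-\hat f|\le e^{-10L}$ there. Thus (5.18) gives
$$cn\tau\kappa^2-1\le nd_{\rm H}^2(f_{H_{\rm in}},f)\le CAL^{4+\varepsilon}+Cn\tau\kappa^2/A.$$
Fixing $A$ large enough yields $n\tau\kappa^2\le C_\varepsilon L^{4+\varepsilon}$. This bound is trivial if $\kappa=n^{-1/2}$.

*Step 5: conclusion.* An atom of $\hat G$ outside $S$ is within $4\sqrt L$ of a mean, and a boundary point of $S$ lies between the two. The atom is therefore within $8\sqrt L\le s$ of $\mathcal A_*$. If $\mathcal A_*$ is empty, there is no such atom and $\Lambda_n(S)=0$.

Otherwise take $\mathcal A=\mathcal A_*$. Then $H_{\rm out}(S^c)\le e^{-19L}$. Since $f_{H_{\rm out}}(X_i)\ge e^{-6L}/2$, deleting this mass lowers $\ell$ by at most one. By (5.18), Step 4, and $|\mathcal A_*|\le k$,
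$$\Lambda_n(S)\le\ell(\hat G)-\ell(H_{\rm out})+1<C_\varepsilon kL^{4+\varepsilon}.\qquad\square$$
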